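# Admissible Private Sampling: Beyond the Local Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose among minimax-optimal samplers under local differential privacy (LDP) when a public distribution $P_0$ is available. Ghoukasian, Lee and Asoodeh determined the minimax $f$-divergence risk on a neighborhood of $P_0$ under functional LDP. Many samplers attain this risk. We show that under approximate or Gaussian LDP none of them is best on every input, and that the known linear and clipping samplers are inadmissible. Nevertheless, there is a canonical choice. For every trade-off function and every atomless $P_0$, essentially one minimax sampler is admissible under two different divergences, for example any two of KL, squared Hellinger and total variation. One divergence does not suffice for this conclusion. The sampler is explicit, does not depend on the two divergences, and reduces to clipping under pure LDP. Among minimax samplers, it has the smallest risk on the neighborhood of every other radius. Its KL loss is also within $1/\gamma$ of that of every minimax sampler on every input, where $\gamma$ is the radius it was designed for.

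## 1 Introduction

Local differential privacy [8] lets clients release randomized data without trusting a curator. In *locally private sampling* [7, 11], a client holds a distribution $P$ and releases one draw from a privatized distribution $\mathbf Q(P)$, at a loss of $D_f(P\|\mathbf Q(P))$.

Ghoukasian, Lee and Asoodeh [5] brought in a public distribution $P_0$. They minimized the worst-case loss over the neighborhood $N_\gamma(P_0)$ of distributions whose likelihood ratio to $P_0$ lies in $[1/\gamma,\gamma]$. Under functional LDP, they proved that mixing $P$ with $P_0$ is minimax-optimal for all $f$-divergences. Under pure LDP, they showed that clipping the likelihood ratio does at least as well on each input in the neighborhood.

Thus the minimax criterion does not identify a sampler. We ask: **which of the locally minimax samplers should be used, and does the answer depend on the divergence?** A minimal requirement is *admissibility*: no private sampler should be at least as good on all inputs and better on one.

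Beyond pure LDP, this question involves a real choice. Minimax optimality exhausts the privacy budget on events of one particular $P_0$-probability but leaves slack on smaller events. The slack can be spent on reproducing narrow peaks of $P$, or narrow troughs, or partly on each, and the resulting samplers are incomparable. Our main result says that admissibility under two divergences forces all of it to be spent on peaks.

**Contributions.**

- We construct the *soft-clipping sampler*, which enforces a pointwise floor and a ceiling that depends on the size of the event. It is minimax-optimal and admissible, and it dominates the linear and clipping samplers for all $f$-divergences (Section 3).
- We prove that it is the only minimax sampler admissible under two different divergences. A second, independent criterion, robustness to a misspecified radius, selects the same sampler (Section 4).
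- We determine exactly when a pointwise best minimax sampler exists, and show that soft clipping is always nearly pointwise best. The earlier samplers can be worse by an unbounded amount (Sections 5 and 6).

**Related work.** Husain et al. [7] introduced sampling by projection onto a set of mutually indistinguishable distributions, called a mollifier. Park et al. [11] proved that clipping is minimax-optimal under pure LDP and is a projection for every $f$-divergence. Takakura et al. [14] observed that every pure-LDP sampler takes values in a band of densities, so projections onto bands suffice there. Zamanlooy et al. [15] use public data differently, as a distribution that must be preserved.

Closest to our work are [5] and the recent paper of Lee, Ghoukasian and Asoodeh [9]. The latter gives a minimax clipping sampler for approximate LDP and shows that it dominates all samplers with values in the same band. We compare against all private samplers, and find that this sampler can be strictly improved. The minimax value itself is due to [5] for integer $\gamma$, and to [9, 11] for approximate and pure LDP. Our lower bound uses their two-level inputs. What we need from it is the equality case.

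It is classical that projections onto the core of a submodular capacity do not depend on the divergence. See Huber and Strassen [6] and Fujishige [4], and [1, 12] for concave distortions of a probability measure. Our projection formula is an instance of this theory, which we prove directly. Converses appear in [2, 6, 13], where simultaneous optimality for a whole class of criteria is assumed. Our uniqueness theorem uses only two divergences, and it identifies the set being projected onto from the privacy and minimax requirements.

**Notation.** Throughout, $P_0$ is an atomless distribution on $\mathcal X$, such as a continuous distribution on $\mathbb R^n$. We write $|S|:=P_0(S)$ and $\tilde{\mathcal P}:=\{P:P\ll P_0\}$. The letters $p,q,r$ denote the densities of $P,Q,R$ with respect to $P_0$. Sets are measurable, and relations between densities hold almost everywhere. We write $D_f^B(x\|y)$ for the $f$-divergence between Bernoulli distributions with means $x$ and $y$. Logarithms are natural.

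## 2 Preliminaries

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q)=\int qf(p/q)\,dP_0$, with the usual limiting conventions.

A sampler is a map $\mathbf Q:\tilde{\mathcal P}\to\tilde{\mathcal P}$. Restricting the outputs to $\tilde{\mathcal P}$ costs nothing, since the singular part of an output can be replaced by a multiple of $P_0$. For any two outputs this is a common post-processing that fixes all inputs, so it preserves privacy and does not increase the loss.

Let $g$ be a trade-off function [3] and put $H:=1-g$. Then $H:[0,1]\to[0,1]$ is continuous, concave and nondecreasing, with $H(x)\ge x$. A sampler satisfies *$g$-functional LDP* ($g$-FLDP) if every test of level $x$ between two of its outputs has power at most $H(x)$. Replacing $g$ by $\max\{g,g^{-1}\}$ does not change this condition [3, Section 2]. We therefore assume that $g$ is symmetric, which means
$$y\le H(x)\iff 1-x\le H(1-y).\tag{1}$$
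For $\nu$-Gaussian LDP ($\nu$-GLDP), $H(x)=\Phi(\Phi^{-1}(x)+\nu)$. For $(\varepsilon,\delta)$-LDP, $H(x)=\delta+e^\varepsilon x$ when $x\le(1-\delta)/(1+e^\varepsilon)$.

**Definition 2.1 (Mollifier).** A set $K\subseteq\tilde{\mathcal P}$ is a *mollifier* if $Q'(S)\le H(Q(S))$ for all $Q,Q'\in K$ and all $S$.

Randomized tests are mixtures of indicators and $H$ is concave, so a sampler is $g$-FLDP exactly when its range is a mollifier. The convex hull of a mollifier is a mollifier. By (1), it suffices to check sets with $|S|\le1/2$.

Fix a real number $\gamma>1$, and define
$$N_\gamma:=\{P\in\tilde{\mathcal P}:1/\gamma\le p\le\gamma\},\qquad \mathcal R_f:=\inf_{\mathbf Q\ g\text{-FLDP}}\ \sup_{P\in N_\gamma}D_f(P\|\mathbf Q(P)).$$
Let $\mathcal Q^\star$ be the class of $g$-FLDP samplers that attain $\mathcal R_f$ for at least one strictly convex $f$. We call these the *minimax samplers*.

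**Definition 2.2 (Admissibility).** A sampler $\mathbf Q'$ *dominates* $\mathbf Q$ under $D_f$ if $D_f(P\|\mathbf Q'(P))\le D_f(P\|\mathbf Q(P))$ for all $P\in\tilde{\mathcal P}$. A $g$-FLDP sampler is *$f$-admissible* if no $g$-FLDP sampler dominates it with strict inequality at some $P$.

**Definition 2.3 (Regular divergence).** We call $f$ *regular* if it is real-analytic, $f''>0$, and $f(0)<\infty$.

The KL, squared Hellinger, $\chi^2$ and Jensen–Shannon divergences are regular.

Put $\alpha:=1/(\gamma+1)<1/2$. Define $b\in[0,1]$ and $B$ by
$$H(b\alpha)+b(1-\alpha)=1,\qquad B:=\frac{H(b\alpha)}{\alpha}=1+\gamma(1-b).\tag{2}$$
The left side of the first equation is continuous and strictly increasing in $b$, so $b$ exists and is unique. If $b=1$, only constant samplers are private. If $b\le1/\gamma$, then $N_\gamma$ is itself a mollifier and $\mathcal R_f=0$. We exclude these trivial cases throughout.

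**Assumption 2.4.** We have $1/\gamma<b<1$, and hence $1<B<\gamma$.

## 3 Admissible minimax-optimal sampling under functional LDP

The linear sampler of [5, Theorem 4.1] takes values in the band
$$M_0:=\{Q\in\tilde{\mathcal P}:b\le q\le B\}.$$
So do the clipping samplers of [5, Theorem 5.1] and [9, Theorem 3.1] for the class $N_\gamma$. We keep the floor $b$ and relax the ceiling. Define
$$\phi(u):=\begin{cases}H(bu),&0\le u\le\alpha,\\ 1-b(1-u),&\alpha\le u\le1,\end{cases}\qquad M:=\{Q\in\tilde{\mathcal P}:Q(S)\le\phi(|S|)\text{ for all }S\}.$$
Equivalently, $Q\in M$ if and only if
$$q\ge b\qquad\text{and}\qquad Q(S)\le H(b|S|)\ \text{ whenever }|S|\le\alpha.\tag{3}$$

Given an input $P$, let $\mathcal U$ consist of $\emptyset$, the sets $\{p>y\}$ with $y\ge0$, and the sets $\{p\ge y\}$ with $y>0$. Let $C:[0,1]\to[0,1]$ be the lower boundary of the convex hull of
$$\Sigma:=\{(0,0)\}\cup\{(P(S),\phi(|S|)):S\in\mathcal U\}.$$
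Put $\sigma(x):=P(\{p>p(x)\})$ and $u_0:=|\{p>0\}|$. The **soft-clipping sampler** $\mathbf Q^\sharp$ outputs the distribution with density
$$q(x)=\begin{cases}C'_+(\sigma(x))\,p(x),&p(x)>0,\\[2pt] \dfrac{1-\phi(u_0)}{1-u_0},&p(x)=0,\end{cases}\tag{4}$$
where $C'_+$ is the right derivative. The second case is needed only when $u_0<1$. If $p$ takes $k$ values, then (4) requires one sort and one planar convex hull, or $O(k\log k)$ operations.

**Theorem 3.1.** *The sampler $\mathbf Q^\sharp$ satisfies $g$-FLDP and has the following properties.*

1. *For every $P$ and every $f$, the distribution $\mathbf Q^\sharp(P)$ minimizes $D_f(P\|\cdot)$ over $M$. Since $M_0\subseteq M$, the sampler dominates every sampler with values in $M_0$.*
2. *For every $f$, it attains $\mathcal R_f=D_f^B(1-\alpha\|B\alpha)$.*
3. *It is $f$-admissible whenever $D_f(P\|Q)=0$ implies $P=Q$. This covers total variation and all strictly convex $f$.*

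**Example 3.2.** Under $(\varepsilon,\delta)$-LDP,
$$b=\frac{(1-\delta)(\gamma+1)}{\gamma+e^\varepsilon},\qquad M=\Big\{Q:\ q\ge b,\ \int(q-e^\varepsilon b)_+\,dP_0\le\delta\Big\}.$$
The output may place total mass $\delta$ above the level $e^\varepsilon b$, wherever the input needs it. Clipping instead raises the ceiling uniformly, to $B=e^\varepsilon b+\delta/\alpha$. When $\delta=0$ we have $M=M_0$, and on $N_\gamma$ we recover the sampler of [5, Theorem 5.1].

## 4 Uniqueness of the admissible minimax-optimal sampler

We now state the main result.

**Theorem 4.1.** *Let $f_1$ be regular. Let $f_2$ either be regular with $f_2''/f_1''$ non-constant, or generate total variation. Suppose that $\mathbf Q\in\mathcal Q^\star$ is both $f_1$-admissible and $f_2$-admissible. Then $\mathbf Q$ takes values in $M$, and*
$$\mathbf Q(P)=\mathbf Q^\sharp(P)\quad\text{on }\{p>0\}$$
*for every $P$ with $D_{f_1}(P\|\mathbf Q^\sharp(P))<\infty$.*

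The condition on $f_2''/f_1''$ says only that the two divergences are not proportional. The finiteness condition holds for every bounded $p$, and for every $P$ if $D_{f_1}$ is the squared Hellinger distance. No $f$-divergence detects how mass is arranged on $\{p=0\}$. In particular, $\mathbf Q=\mathbf Q^\sharp$ exactly on $N_\Gamma$, for every $\Gamma>1$.

The proof has two parts. Minimax optimality forces every constraint of $M$ except the floor on sets of measure below $\alpha$. We then construct inputs at which the optimality conditions for the two divergences point in slightly different directions. These conditions can both hold only if the floor extends to smaller sets.

The same sampler arises from a practical concern. The radius $\gamma$ is a guess about how well the public data resembles the private data. The next theorem gives the best guarantee available to a minimax sampler when the true radius is $\Gamma$.

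**Theorem 4.2.** *Let $\Gamma>1$ and $a:=1/(\Gamma+1)$. For every $f$,*
$$\min_{\mathbf Q\in\mathcal Q^\star}\sup_{P\in N_\Gamma}D_f(P\|\mathbf Q(P))=\sup_{P\in N_\Gamma}D_f(P\|\mathbf Q^\sharp(P))=D_f^B\big(1-a\,\big\|\,\min\{\phi(a),1-a\}\big).\tag{5}$$
*Conversely, suppose that $\mathbf Q\in\mathcal Q^\star$ attains (5) for a strictly convex $f$ and an unbounded set of radii $\Gamma$. Then $\mathbf Q$ takes values in $M$, so $\mathbf Q^\sharp$ dominates it under every $f$-divergence.*

## 5 Pointwise comparison of minimax-optimal samplers

Theorem 4.1 would be immediate if $\mathbf Q^\sharp$ dominated all minimax samplers. This happens only when the privacy constraint agrees with pure LDP on the relevant range, that is, when
$$H(bu)=Bu\quad\text{for all }u\in[0,\alpha].\tag{6}$$
Condition (6) holds under pure LDP. It fails under GLDP, and under approximate LDP with $\delta>0$.

**Theorem 5.1.**

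1. *If (6) holds, then $\mathbf Q^\sharp$ dominates every member of $\mathcal Q^\star$ under every $f$-divergence.*
2. *If (6) fails, there are $R,R'\in N_\gamma$ such that each is reproduced exactly by some minimax sampler, but no $g$-FLDP sampler reproduces both. Moreover, $\mathbf Q^\sharp(R')=R'\notin M_0$. Hence, for strictly convex $f$, no minimax sampler is pointwise best, even on $N_\gamma$, and every sampler with values in $M_0$ is inadmissible.*
3. *If (6) fails and $H(0)=0$, as under GLDP, then for each regular $f$ there is an $f$-admissible minimax sampler that differs from $\mathbf Q^\sharp$ on $N_\gamma$.*

Part 3 shows that the second divergence in Theorem 4.1 cannot be dropped. Although other minimax samplers can win on particular inputs, their advantage is limited.

**Proposition 5.2.** *For every $\mathbf Q\in\mathcal Q^\star$ and every $P\in\tilde{\mathcal P}$,*
$$D_{\rm KL}(P\|\mathbf Q^\sharp(P))\le D_{\rm KL}(P\|\mathbf Q(P))+\log\frac1{1-b\alpha}.$$
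*The last term is less than $\log(1+1/\gamma)<1/\gamma$.*

## 6 Numerical results

We evaluate the closed-form risks. A sampler with values in $M_0$ gives mass at most $Ba$ to a set of measure $a=1/(\Gamma+1)$. As in the proof of Theorem 4.2, its risk on $N_\Gamma$ is therefore at least $D_f^B(1-a\|Ba)$ for $\Gamma\ge\gamma$.

The table reports worst-case KL losses under $1$-GLDP with design radius $\gamma=2$, for which $b\approx0.633$ and $B\approx1.734$.

| True radius $\Gamma$ | 2 | 9 | 99 |
|---|---|---|---|
| Linear or clipping sampler (lower bound) | 0.02 | 1.27 | 3.96 |
| Soft-clipping sampler | 0.02 | 0.80 | 2.61 |
| Minimax risk when $\Gamma$ is known | 0.02 | 0.72 | 2.36 |

The gap between the first two rows is unbounded. As $\Gamma\to\infty$, the lower bound is $\log\Gamma-\log B+o(1)$, whereas (5) equals $\log(1/H(ba))+o(1)$. The latter is $\log\Gamma-\nu\sqrt{2\log\Gamma}+O(1)$ under $\nu$-GLDP. Under $(\varepsilon,\delta)$-LDP with $\delta>0$, it tends to $\log(1/\delta)$.

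## 7 Limitations and future direction

We assumed that $P_0$ is atomless and that inputs are absolutely continuous with respect to it. The uniqueness proof shrinks events continuously, so discrete public distributions need a different argument. That proof derives the floor from inputs in $N_\gamma$ alone, so Theorem 4.1 holds on any input class between $N_\gamma$ and $\tilde{\mathcal P}$. Our proof that $\mathbf Q^\sharp$ is admissible, however, requires the input class to contain $M$. Finally, Rényi LDP is not defined by a single trade-off function, and we leave open whether it also has a canonical sampler.

---

**Roadmap of Appendix.** Appendix A establishes the properties of $M$ and the constraints shared by all minimax samplers. Appendix B proves the main results.

## A Preliminary results

Since $H$ is concave and $H(b\alpha)<1=H(1)$, it is strictly increasing on $[0,b\alpha]$. Hence
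$$u\le\alpha\ \text{ and }\ H(y)\ge H(bu)\quad\Longrightarrow\quad y\ge bu.\tag{7}$$
Concavity also gives $H(bu)\ge Bu$ on $[0,\alpha]$.

**Lemma A.1.** *Let $0<a<1$, and suppose that $Q(S)\ge ba$ whenever $|S|=a$. Then $\int h\,dQ\ge b\int h\,dP_0$ for every $0\le h\le1$ with $\int h\,dP_0\ge a$.*

*Proof.* After scaling $h$ down, we may assume $\int h\,dP_0=a$. As $P_0$ is atomless, there are $y$ and $S$ with $\{q<y\}\subseteq S\subseteq\{q\le y\}$ and $|S|=a$. Integrating $(h-\mathbf 1_S)(q-y)\ge0$ gives $\int h\,dQ\ge Q(S)\ge ba$. ∎

For $0<u<1$, put
$$U_u:=\frac{\phi(u)}u,\qquad L_u:=\frac{1-\phi(u)}{1-u}.$$
For $0<|S|<1$, let $Q_S$ have density $U_{|S|}$ on $S$ and $L_{|S|}$ elsewhere. Note that $U_\alpha=B$ and $L_\alpha=b$.

**Lemma A.2.**

1. *The function $\phi$ is concave, $\phi(u)-bu$ is nondecreasing, and $\phi(u)\le H(bu)$ for $u\le1-\alpha$.*
2. *If $L_u\le q\le U_u$ for some $u$, then $Q\in M$. In particular, $M_0\subseteq M$ and $Q_S\in M$.*
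3. *The set $M$ is a mollifier, and it is maximal under inclusion.*

*Proof.* (1) The function $\psi(u):=H(bu)-bu$ is concave, and $\psi(\alpha)=1-b$. Applying the symmetry relation (1) with $x=b\alpha$ and $y=1-b(1-\alpha)$ gives $\psi(1-\alpha)\ge1-b$. Since $\alpha<1-\alpha$, it follows that $\psi$ is nondecreasing on $[0,\alpha]$ and at least $1-b$ on $[\alpha,1-\alpha]$. All three claims now follow from $\phi(u)=bu+\psi(\min\{u,\alpha\})$.

(2) We have $Q(S)\le\min\{U_u|S|,\ 1-L_u(1-|S|)\}$. By concavity, the first term is at most $\phi(|S|)$ when $|S|\le u$, and the second is when $|S|\ge u$.

(3) For $Q,Q'\in M$ and $|S|\le1/2$,
$$Q'(S)\le\phi(|S|)\le H(b|S|)\le H(Q(S)).$$
So $M$ is a mollifier. Now suppose that $M\cup\{R\}$ is a mollifier, and let $0<|S|\le\alpha$. Choose $A$ disjoint from $S$ with $|A|=\alpha$. Then $R(S)\le H(Q_A(S))=H(b|S|)$. Also $H(b|S|)=Q_S(S)\le H(R(S))$, so $R(S)\ge b|S|$ by (7). Thus $R$ satisfies (3). ∎

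**Lemma A.3.** *Let $a=1/(\Gamma+1)$. If $\phi(a)\ge1-a$, then $N_\Gamma\subseteq M$. Otherwise, put $\lambda:=(U_a-1)/(\Gamma-1)\in[0,1)$. For every $P\in N_\Gamma$, the mixture $R=\lambda P+(1-\lambda)P_0$ satisfies*
$$L_a\le r\le U_a,\qquad D_f(P\|R)\le D_f^B(1-a\|\phi(a)).$$

*Proof.* In the first case $L_a\le1/\Gamma$ and $U_a\ge\Gamma$, so Lemma A.2(2) applies.

In the second case, the affine map $j(t)=\lambda t+1-\lambda$ sends $\Gamma$ to $U_a$ and $1/\Gamma$ to $L_a$. The function $t\mapsto j(t)f(t/j(t))$ is convex, so it lies below its chord on $[1/\Gamma,\Gamma]$. Since $\int p\,dP_0=1=a\Gamma+(1-a)/\Gamma$,
$$D_f(P\|R)\le aU_af\Big(\frac{\Gamma}{U_a}\Big)+(1-a)L_af\Big(\frac1{\Gamma L_a}\Big)=D_f^B(1-a\|\phi(a)).\qquad∎$$

For $\Gamma=\gamma$, we call this mixture the *linear sampler*, and we let it output $P_0$ on inputs outside $N_\gamma$. It takes values in $M_0$.

For $|A|=\alpha$, let $P_A\in N_\gamma$ have density $\gamma$ on $A$ and $1/\gamma$ elsewhere. Then $P_A(A)=1-\alpha>B\alpha$.

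**Lemma A.4.** *For every $f$, we have $\mathcal R_f=D_f^B(1-\alpha\|B\alpha)$. If $\mathbf Q\in\mathcal Q^\star$, then $\mathbf Q(P_A)=Q_A$ whenever $|A|=\alpha$, and every output $Q$ of $\mathbf Q$ satisfies*
$$Q(S)\ge b|S|\ \text{ for }|S|\ge\alpha,\qquad Q(S)\le\phi(|S|)\ \text{ for }|S|\le1-\alpha.\tag{8}$$

*Proof.* Let $\mathbf Q$ be $g$-FLDP, and put $y_A:=\mathbf Q(P_A)(A)$.

Suppose that $y_A\ge B\alpha=H(b\alpha)$ for all $A$ of measure $\alpha$. By privacy and (7), every output $Q$ satisfies $Q(A)\ge b\alpha$ for all such $A$. Lemma A.1 then gives the first inequality in (8). Applying it to $\mathbf Q(P_A)$ and $A^c$ yields $y_A\le1-b(1-\alpha)=B\alpha$. So either some $y_A$ is below $B\alpha$, or all of them equal $B\alpha$.

By data processing, the loss at $P_A$ is at least $D_f^B(1-\alpha\|y_A)$. This is nonincreasing in $y_A\in[0,1-\alpha]$, and strictly decreasing if $f$ is strictly convex. This proves the lower bound on $\mathcal R_f$, and the linear sampler attains it.

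If $\mathbf Q$ attains $\mathcal R_f$ for a strictly convex $f$, then every $y_A$ equals $B\alpha$, and data processing holds with equality. For $c>0$, the function $y\mapsto yf(c/y)$ is strictly convex. Equality in Jensen's inequality therefore makes the density of $\mathbf Q(P_A)$ constant on $A$ and on $A^c$. Hence $\mathbf Q(P_A)=Q_A$.

For $\alpha\le|S|\le1-\alpha$, the second inequality in (8) is the first one applied to $S^c$. For $|S|\le\alpha$, choose $A$ disjoint from $S$ and use $Q(S)\le H(Q_A(S))$. ∎

**Lemma A.5.** *Let $K$ be a maximal mollifier, and suppose that $D_f(P\|Q)=0$ implies $P=Q$. If $\mathbf Q(P)$ minimizes $D_f(P\|\cdot)$ over $K$ for every $P$, then $\mathbf Q$ is $f$-admissible.*

*Proof.* A $g$-FLDP sampler that dominates $\mathbf Q$ has zero loss on $K$, so it fixes each member of $K$. Its range is a mollifier containing $K$, and therefore equals $K$. It cannot improve on the minimum over $K$ at any input. ∎

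## B Proofs of the main results

### B.1 Proof of Theorem 3.1

Fix $P$. Put $v(S):=\phi(|S|)$ if $|S|>0$, and $v(S):=0$ otherwise. Then $v(S)$ is a concave nondecreasing function of $|S|$.

**Step 1: Minimizing sets.** The family $\mathcal U$ is a chain that is closed under monotone limits, so $\Sigma$ is compact. Hence $C$ is continuous, convex and nondecreasing, with $C(0)=0$ and $C(1)=\phi(u_0)$.

We claim that $C(P(S))\le v(S)$ for every $S$. We may assume that $S\subseteq\{p>0\}$ and $0<|S|<u_0$. There are $y>0$ and $\tau\in[0,1]$ such that $S_-=\{p>y\}$ and $S_+=\{p\ge y\}$ satisfy $|S|=(1-\tau)|S_-|+\tau|S_+|$. The Neyman–Pearson lemma gives $P(S)\le(1-\tau)P(S_-)+\tau P(S_+)$. Therefore
$$C(P(S))\le(1-\tau)\phi(|S_-|)+\tau\phi(|S_+|)\le\phi(|S|).$$

For $t\ge0$, let $s_t$ be the smallest minimizer of $C(s)-ts$. The point $(s_t,C(s_t))$ is an extreme point of the convex hull of $\Sigma$. It thus equals $(P(S_t),v(S_t))$ for some $S_t\in\mathcal U$. Choose $S_t$ to depend only on $s_t$, with $S_0=\emptyset$. The sets $S_t$ increase with $t$, and the claim shows that
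$$S_t\text{ minimizes }v(S)-tP(S)\text{ over all sets }S.\tag{9}$$

**Step 2: The function (4) is a probability density.** Let $S\in\mathcal U$. If $x\notin S$, then $\sigma(x)\ge P(S)$. For $P$-almost every $x\in S$,
$$P(S)-\sigma(x)=P(S\cap\{p\le p(x)\})>0.$$
Thus $S=\{\sigma<P(S)\}$ up to a $P$-null set. In particular $\sigma<1$ almost surely, so $w:=C'_+(\sigma)$ is almost surely finite. Since $C'_+(s)<t$ exactly when $s<s_t$, we get $\{w<t\}=S_t$ up to a $P$-null set.

The convex function $t\mapsto\max_s\{ts-C(s)\}$ vanishes at $0$ and has subgradient $s_t$. Hence
$$\int(t-w)_+\,dP=\int_0^ts_y\,dy=tP(S_t)-v(S_t).\tag{10}$$
It follows that $\int\min\{w,t\}\,dP=\min_s\{C(s)+t(1-s)\}$. Letting $t\to\infty$ gives $\int w\,dP=C(1)=\phi(u_0)$. So (4) defines a distribution $Q$.

**Step 3: Membership in $M$.** Let $S\subseteq\{p>0\}$ and $\eta>0$. For $i\ge0$, put $E_i:=S_{i\eta}$ and $T_i:=S\cap(E_{i+1}\setminus E_i)$. By (9) and then concavity,
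$$i\eta\,P(T_i)\le v(E_i\cup T_i)-v(E_i)\le v(S\cap E_{i+1})-v(S\cap E_i).$$
On $T_i$ we have $w<(i+1)\eta$. Summing over $i$ gives $Q(S)\le v(S)+\eta$, and we let $\eta\to0$.

For general $S$, put $a=|S\cap\{p>0\}|\le u_0$ and $c=|S\cap\{p=0\}|$. If $c>0$, concavity gives
$$Q(S)\le\phi(a)+c\,\frac{1-\phi(u_0)}{1-u_0}\le\phi(a+c).$$
Thus $Q\in M$, and $\mathbf Q^\sharp$ is $g$-FLDP by Lemma A.2.

**Step 4: Optimality.** For $R\in M$ and $t>0$, identity (10) gives
$$\int(tp-r)_+\,dP_0\ge tP(S_t)-R(S_t)\ge tP(S_t)-v(S_t)=\int(tp-q)_+\,dP_0.$$
Let $\kappa$ be the second-derivative measure of the convex function $y\mapsto yf(1/y)$. Taylor's formula gives the standard representation (see [10])
$$D_f(P\|R)=\int_{(0,\infty)}\Big[\int(tp-r)_+\,dP_0-(t-1)_+\Big]\kappa(dt).$$
This proves part 1. Part 2 follows from Lemmas A.3 and A.4, and part 3 from Lemmas A.2 and A.5. ∎

### B.2 Proof of Theorem 4.1

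Let $K$ be the convex hull of the range of $\mathbf Q$. It is a mollifier. By Lemma A.4, it contains every $Q_A$ with $|A|=\alpha$, and its members satisfy (8). For $i=1,2$ and every $P$,
$$\mathbf Q(P)\text{ minimizes }D_{f_i}(P\|\cdot)\text{ over }K.\tag{11}$$
Otherwise, changing this one output would contradict admissibility.

Call $a\in(0,\alpha]$ *good* if $Q(S)\ge ba$ for all $Q\in K$ and all $S$ with $|S|=a$. By (8), $\alpha$ is good. Let $a^*$ be the infimum of the good numbers. In Steps 1–4 we assume $a^*>0$ and derive a contradiction.

**Step 1: Linear inequalities at $Q_A$.** The number $a^*$ is good. Indeed, a set of measure $a^*$ can be enlarged to sets whose measures are good and tend to $a^*$, and each $Q\in K$ is absolutely continuous.

Take $u<a^*$ close to $a^*$, as specified below, and any $S$ with $|S|=u$. Partition $\mathcal X$ into $S,T,A$ with $|A|=\alpha$. Then $|T|\ge1-2\alpha>0$. For $\theta\in[0,1]$, define
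$$h_\theta:=\mathbf 1_S+\theta\mathbf 1_T,\qquad z(\theta):=\int h_\theta\,dQ_A=b(u+\theta|T|).$$
Put $\theta_0:=(a^*-u)/|T|$. This tends to $0$ as $u\uparrow a^*$, so we may assume $\theta_0<1$.

Consider the set of $\theta\in[0,1]$ such that
$$\int h_\theta\,d(Q-Q_A)\ge0\quad\text{for all }Q\in K.$$
It is closed and convex, and it contains $[\theta_0,1]$ by Lemma A.1. It therefore equals $[\theta^*,1]$ for some $\theta^*\le\theta_0$. We will show that $\theta^*=0$ once $u$ is close enough to $a^*$, uniformly in $S$. This makes $u$ good, which is the desired contradiction.

**Step 2: Perturbed inputs.** For small $\eta>0$, define $P_{\theta,\eta}$ by
$$dP_{\theta,\eta}=\ell\,dQ_A,\qquad\ell:=1+\eta\,(z(\theta)-h_\theta).$$
This is a probability distribution. It lies in $N_\gamma$ for small $\eta$, because $1/\gamma<b<B<\gamma$. The values of $\ell$ on $S,T,A$ are
$$\ell_S=1+\eta(z-1),\qquad\ell_T=1+\eta(z-\theta),\qquad\ell_A=1+\eta z,\qquad\text{where }z=z(\theta).$$

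Let $f$ be regular, and put $k(t):=f(t)-tf'(t)$, so that $k'(t)=-tf''(t)$. For $Q\in K$, let $Q_\tau:=(1-\tau)Q_A+\tau Q$. Then
$$\frac{d}{d\tau}\Big|_{\tau=0+}D_f(P_{\theta,\eta}\|Q_\tau)=\int k(\ell)\,d(Q-Q_A).$$
To justify differentiating under the integral, note that $dP_{\theta,\eta}/dQ_\tau\le2\ell_A$ for $\tau\le1/2$, and that $k(2\ell_A)\le k\le f(0)<\infty$ on $(0,2\ell_A]$.

The function $k(\ell)$ is a constant plus a positive multiple of $h_{\Theta_f}$, where
$$\Theta_f(\theta,\eta):=\frac{\int_{\ell_T}^{\ell_A}tf''(t)\,dt}{\int_{\ell_S}^{\ell_A}tf''(t)\,dt}.$$
By convexity, $Q_A$ minimizes $D_f(P_{\theta,\eta}\|\cdot)$ over $K$ if and only if $\Theta_f\ge\theta^*$. The minimizer is unique, since $f$ is strictly convex, the input density is positive, and the minimum is finite. So (11) gives, for each regular $f_i$,
$$\mathbf Q(P_{\theta,\eta})=Q_A\iff\Theta_{f_i}(\theta,\eta)\ge\theta^*.\tag{12}$$
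The function $\Theta_f(\cdot,\eta)$ is continuous and equals $0$ at $0$ and $1$ at $1$. It converges uniformly to the identity as $\eta\to0$.

**Step 3: The case where $f_2$ is regular.** The ratio $\omega:=f_2''/f_1''$ is analytic and non-constant. Hence
$$\omega(1+y)=\omega(1)+cy^m+O(|y|^{m+1})$$
for some $c\ne0$ and some integer $m\ge1$.

Let $\Delta(z,\theta)$ be the mean of $y^m$ over $[z-\theta,z]$ minus its mean over $[z-1,z-\theta]$. Parametrizing both intervals from their common endpoint gives
$$\Delta(z,\theta)=m\int_0^1\!\!\int_0^s\big(z-(1-s)\theta-y\big)^{m-1}\,dy\,ds,$$
which extends continuously to $\theta=0$. If $m$ is odd, then $\Delta>0$. If $m$ is even, then $\Delta$ is strictly increasing in $z$ and strictly decreasing in $\theta$.

If $\Delta(ba^*,0)>0$, then $\Delta$ is positive near this point. Otherwise $m$ is even, and $\Delta(z,\theta)<0$ whenever $z\le ba^*$ and $\theta>0$. In either case, we can take $u$ so close to $a^*$ that
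$$\Delta(z,\theta)\ne0\qquad\text{for }bu\le z\le ba^*,\quad0<\theta\le\theta_0.\tag{13}$$

Suppose that $\theta^*>0$. Let $\theta_\eta$ be the least $\theta$ with $\Theta_{f_1}(\theta,\eta)\ge\theta^*$. By (12), it is also the least $\theta$ with $\Theta_{f_2}(\theta,\eta)\ge\theta^*$. Continuity gives
$$\Theta_{f_1}(\theta_\eta,\eta)=\Theta_{f_2}(\theta_\eta,\eta)=\theta^*\in(0,1),$$
and $\theta_\eta\to\theta^*$ as $\eta\to0$.

The first equality says that $\omega$ has the same mean over $[\ell_S,\ell_T]$ as over $[\ell_T,\ell_A]$, with respect to the weight $tf_1''(t)\,dt$. Substitute $t=1+\eta y$, subtract $\omega(1)$, divide by $c\eta^m$, and let $\eta\to0$. The weight becomes constant in the limit, and we obtain
$$\Delta(z(\theta^*),\theta^*)=0.$$
Since $bu\le z(\theta^*)\le z(\theta_0)=ba^*$, this contradicts (13). Hence $\theta^*=0$.

**Step 4: The case of total variation.** Take $u$ so close to $a^*$ that $2\theta_0<bu$, and set $\theta=2\theta_0$. Then $\theta<z(\theta)<1$, so $\ell_S<1<\ell_T<\ell_A$. For small $\eta$ we have $\Theta_{f_1}(\theta,\eta)\ge\theta_0\ge\theta^*$, and (12) gives $\mathbf Q(P_{\theta,\eta})=Q_A$. By (11), for every $Q\in K$,
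$$0\le\frac d{d\tau}\Big|_{\tau=0+}D_{\rm TV}(P_{\theta,\eta},Q_\tau)=\frac12\int\operatorname{sign}(1-\ell)\,d(Q-Q_A)=Q(S)-Q_A(S).$$
Thus $\theta^*=0$ in this case as well.

**Step 5: Conclusion.** We have shown that $a^*=0$. By Lemma A.1, every $Q\in K$ satisfies $q\ge b$. Together with (8) and (3), this gives $K\subseteq M$.

By Theorem 3.1, $\mathbf Q^\sharp$ dominates $\mathbf Q$. Admissibility then forces their $f_1$-losses to agree at every input. So both outputs minimize $D_{f_1}(P\|\cdot)$ over the convex set $M$. The integrand $q\mapsto qf_1(p/q)$ is strictly convex wherever $p>0$. If the minimum is finite, the two densities therefore agree on $\{p>0\}$. ∎

### B.3 Proof of Theorem 4.2

**Step 1: The risk.** Lemma A.3 and Theorem 3.1(1) give the upper bound for $\mathbf Q^\sharp$.

For the lower bound, let $|S|=a$, and let $P$ have density $\Gamma$ on $S$ and $1/\Gamma$ elsewhere. Then $P(S)=1-a$. Since $a<1/2<1-\alpha$, inequality (8) gives $\mathbf Q(P)(S)\le\phi(a)$ for every $\mathbf Q\in\mathcal Q^\star$. Data processing now proves (5).

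**Step 2: The converse.** Suppose that $\mathbf Q$ attains (5) at some $\Gamma>\gamma$. Then $a<\alpha$ and $\phi(a)\le B\alpha<1-a$. Strict monotonicity of $D_f^B(1-a\|\cdot)$ on $[0,1-a]$ forces $\mathbf Q(P)(S)\ge\phi(a)=H(ba)$ for each pair $S,P$ in Step 1.

By privacy and (7), every output $Q$ satisfies $Q(S)\ge ba$ whenever $|S|=a$. This holds for arbitrarily small $a$, so Lemma A.1 gives $q\ge b$. By (8) and (3), $Q\in M$. ∎

### B.4 Proof of Theorem 5.1

**Step 1: Part 1.** Let $Q$ be an output of a minimax sampler, and let $|S|\le\alpha$. Choose $A\supseteq S$ with $|A|=\alpha$. By (6) and Lemma A.4,
$$H(b|S|)=B|S|=Q_A(S)\le H(Q(S)).$$
So $q\ge b$ by (7), and $Q\in M$ by (8). Theorem 3.1(1) applies.

**Step 2: A competing mollifier.** Define
$$K_0:=\{Q\in\tilde{\mathcal P}:\ q\le B,\ \ H(Q(T))\ge B|T|\text{ whenever }|T|\le\alpha\}\supseteq M_0.$$
Let $Q,Q'\in K_0$. For $|T|\le\alpha$, we have $Q'(T)\le B|T|\le H(Q(T))$. By (7) and Lemma A.1, members of $K_0$ give mass at least $b|T|$ to every $T$ with $|T|\ge\alpha$. Hence, for $\alpha\le|T|\le1/2$,
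$$Q'(T)\le1-b|T^c|=\phi(|T|)\le H(b|T|)\le H(Q(T)).$$
So $K_0$ is a mollifier.

**Step 3: Part 2.** The function $H(bu)-Bu$ is concave and nonnegative on $[0,\alpha]$. If (6) fails, it is positive on $(0,\alpha)$. Choose $s<s'<\alpha$, with $s$ so close to $\alpha$ that $H(bs)\le\gamma s$, and fix $S$ with $|S|=s$. Then $R':=Q_S$ belongs to $M\cap N_\gamma$ but not to $M_0$, and $\mathbf Q^\sharp(R')=R'$.

Let $R$ have density $b-\eta$ on $S$ and constant density elsewhere. As $\eta\to0$, this constant tends to $b+(1-b)/(1-s)$, which lies strictly between $1$ and $B=b+(1-b)/\alpha$. Thus $R\in N_\gamma$ and $r\le B$ for small $\eta>0$.

We check the remaining condition of $K_0$, again for small $\eta$. If $|T|\le s'$, concavity and $H(bs')>Bs'$ give
$$H(R(T))\ge\frac{|T|}{s'}\,H((b-\eta)s')\ge B|T|.$$
If $s'\le|T|\le\alpha$, then $R(T)\ge(b-\eta)s+(|T|-s)\ge b|T|$, provided $\eta s\le(1-b)(s'-s)$. So $H(R(T))\ge B|T|$ here too, and $R\in K_0$.

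Modify the linear sampler so that it outputs $R$ on input $R$. The result takes values in $K_0$, so it is private, and it remains minimax. Finally,
$$R'(S)=H(bs)>H((b-\eta)s)=H(R(S)),$$
so no $g$-FLDP sampler has both $R$ and $R'$ in its range.

**Step 4: Part 3.** By Zorn's lemma, $K_0$ is contained in a maximal mollifier $K_1$. By maximality, $K_1$ is convex and closed in $L^1(P_0)$. Since $P_0\in K_1$, its members satisfy $Q(T)\le H(|T|)$. When $H(0)=0$, this makes $K_1$ uniformly integrable, and hence weakly compact by the Dunford–Pettis theorem.

The function $D_f(P\|\cdot)$ is convex and lower semicontinuous, so it has a minimizer $\mathbf Q(P)$ in $K_1$. This sampler is minimax because $K_1\supseteq M_0$, and it is $f$-admissible by Lemma A.5. It fixes $R$, whereas $\mathbf Q^\sharp(R)\ne R$ because $R\notin M$. ∎

### B.5 Proof of Proposition 5.2

Put $R:=\mathbf Q(P)$ and
$$I(\lambda):=\int\max\{b,\lambda r\}\,dP_0=\max_S\big\{b|S|+\lambda(1-R(S))\big\}.$$
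Consider $\lambda=1-b\alpha$. If $|S|\le\alpha$, the expression in braces is at most $b\alpha+\lambda=1$. If $|S|\ge\alpha$, it is at most $1$ by (8). Thus $I(1-b\alpha)\le1\le I(1)$. By continuity, there is $\lambda\in[1-b\alpha,1]$ for which $q:=\max\{b,\lambda r\}$ is a probability density.

Let $|S|\le\alpha$ and $S':=S\cap\{\lambda r>b\}$. By (8) and Lemma A.2(1),
$$Q(S)\le R(S')+b(|S|-|S'|)\le\phi(|S'|)+b(|S|-|S'|)\le\phi(|S|).$$
Hence $Q\in M$. Since $q\ge(1-b\alpha)r$, Theorem 3.1(1) gives
$$D_{\rm KL}(P\|\mathbf Q^\sharp(P))\le D_{\rm KL}(P\|Q)\le D_{\rm KL}(P\|R)+\log\frac1{1-b\alpha}.$$
Finally, $1/(1-b\alpha)<1/(1-\alpha)=1+1/\gamma$. ∎
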